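\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\thh}{\widehat\theta}
\newcommand{\bhat}{\widehat b}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt}
\title[Destabilizing the Self-Tuning Regulator]{A Vanishing Causal Reference Can Destabilize the Least-Squares Self-Tuning Regulator with Unknown Input Gain}
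\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The least squares self-tuning regulator with unknown input gain was recently proved stable for bounded exogenous references. We show that this fails for references computed from past outputs. We consider minimum-phase plants with $d\ge2$ coefficients under the same coprimeness and degree conditions. The noise is i.i.d.\ and centered, with variance $\sigma^2$, a bounded density and a finite moment of order greater than two. For every such plant and every initialization with nonzero gain estimate, we construct an arbitrarily small causal reference that tends to zero, has energy asymptotic to $(d-1)\sigma^2\log n$, and almost surely produces infinitely many exponentially large outputs. A single reference rule does this for a dense $G_\delta$ set of plants. The example is sharp in three respects. Its growth exponent, an explicit function of the noise law, is the largest that a bounded causal reference can produce. A bounded causal reference with energy $(c+o(1))\log n$ gives stability, optimal tracking and strong consistency for every finite $c\ne(d-1)\sigma^2$. Under Gaussian noise, every bounded causal reference that is fixed before the latest output is observed gives stability and optimal tracking.
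\end{abstract}
\maketitle

\section{Introduction}
The self-tuning regulator (STR) of {\AA}str{\"o}m and Wittenmark~\cite{AW73} fits a linear model by least squares (LS) and applies the input that would be optimal if the fit were exact. When the input gain is among the fitted coefficients, this input is a quotient whose denominator is an estimate. Stability then depends on how close the data can bring that estimate to zero, and the data depend on the reference being tracked.

The plant studied here is
\begin{equation}\label{eq:plant}
 A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad
 A(z)\triangleq1+\sum_{i=1}^pa_iz^i,\quad B(z)\triangleq\sum_{j=1}^qb_jz^{j-1},
\end{equation}
with scalar output $y_n$, input $u_n$, noise $w_n$ and backward shift $z$. We take $p,q\ge1$. The regulator estimates all $d\triangleq p+q$ coefficients and tries to make $y_n$ follow a bounded reference $y_n^*$.

Guo and Chen~\cite{GC91} proved stability and optimal tracking for minimum-phase plants when the gain $b_1$ is known, and also when its estimate is modified to keep it from becoming too small. The theory for known gain allows predictable references, which may depend on all past outputs; see, for example, Bercu and Vazquez~\cite{BV10}. For the unmodified regulator with unknown gain, Kumar~\cite{Kumar90} treated Gaussian noise and deterministic references outside a Lebesgue null set of plants. Guo~\cite{Guo95} treated sufficiently rich references, and obtained bounds at the times when the gain estimate is inaccurate. Recently Liu~\cite[Theorem~3.1]{Liu26} proved stability, optimal tracking and strong consistency for every bounded reference, under coprimeness and degree conditions and without excitation.

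The known negative results concern other settings. Lai and Wei~\cite{LW82} discuss an adaptive design for which LS is inconsistent. Nassiri-Toussi and Ren~\cite{NR94} showed that the exceptional null set in the Bayesian convergence theorem for LS can be nonempty for suitable adaptive regressors. Xu and Li~\cite{XL19} destabilized a first-order STR with known gain by choosing a bounded deterministic disturbance. We know of no earlier example in which the STR is well defined and almost surely unstable for a correctly modeled minimum-phase plant, i.i.d.\ noise and a bounded reference.

In Liu's theorem the noise is a martingale difference sequence for a filtration that contains the entire reference path at time zero. A reference produced by an outer loop or a supervisor from measured outputs will generally violate this hypothesis. Does the theorem hold for every bounded predictable reference, as it does when the gain is known?

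We show that it fails for every plant with $d\ge2$ in Liu's class, when the noise is i.i.d.\ with a bounded density and a finite moment of order greater than two. The destabilizing reference is arbitrarily small and decays polynomially. Its energy up to time $n$ is asymptotic to $(d-1)\sigma^2\log n$, and almost surely
\begin{equation}\label{eq:chi}
 \limsup_{n\to\infty}\frac{\log|y_n|}{n}=\chi,\qquad
 \chi\triangleq\sup_{\beta\in\R}\bigl\{-\E\log|1+\beta w_1|\bigr\}>0.
\end{equation}
Three further theorems show that the example is extremal. No bounded causal reference gives an exponent above $\chi$. Among bounded causal references with energy $(c+o(1))\log n$, only $c=(d-1)\sigma^2$ permits instability, so both smaller and larger finite constants are safe. Finally, under Gaussian noise, stability and optimal tracking hold for every bounded reference such that $y_{n+1}^*$ is fixed by time $n-1$. For Gaussian noise, Liu's stability theorem therefore extends to references that use every past output except the latest, and it fails once the latest is allowed.

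The construction exploits the mechanism behind Liu's proof. Under zero reference, information about the gain comes from the regulator's own errors in fitting the noise, and these have energy $(d-1)\sigma^2\log n$. A causal reference can cancel them, which stops the flow of information. A small correction correlated with the same errors then moves the gain estimate across zero. A second correction turns the LS update into a random multiplication, and the estimate contracts at a rate close to $\chi$. One further small reference value produces the burst. The constant $\chi$ has the same form as the Shannon control capacity of Ranade and Sahai~\cite{RS19} for multiplicative actuation noise. Here the controlled state is the gain estimate.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:ls} develops the LS estimates and bounds the growth exponent. Section~\ref{sec:energy} treats noncritical energies, Section~\ref{sec:construction} constructs the example, and Section~\ref{sec:delay} treats delayed references.

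\subsection{Notation}
We write $\norm v_G^2\triangleq v^TGv$, $\Delta v_n\triangleq v_{n+1}-v_n$ and $H_n\triangleq\log\log(e^e+n)$. Sums over $t<n$ start at $t=0$, and time intervals consist of integers. The relation $X\lesssim Y$ means $X\le CY$, in the semidefinite order for matrices, and $X\asymp Y$ means that it holds in both directions. Unless stated otherwise, constants may depend on the sample path but not on time indices.

\section{Problem Formulation}\label{sec:model}
\subsection{Model and regulator}
Put $\theta\triangleq(-a_1,\ldots,-a_p,b_1,\ldots,b_q)^T$ and $\ph_n\triangleq(y_n,\ldots,y_{n-p+1},u_n,\ldots,u_{n-q+1})^T$, so that $y_{n+1}=\theta^T\ph_n+w_{n+1}$. The regulator is
\begin{gather}
 \thh_{n+1}=\thh_n+P_{n+1}\ph_n(y_{n+1}-\thh_n^T\ph_n),\qquad
 P_{n+1}^{-1}=P_n^{-1}+\ph_n\ph_n^T,\label{eq:rls}\\
 \thh_n^T\ph_n=y_{n+1}^*.\label{eq:ce}
\end{gather}
Equation~\eqref{eq:ce} is solved for $u_n$. The coefficient of $u_n$ is the gain estimate $\bhat_{1,n}$, which is coordinate $p+1$ of $\thh_n$. The initial history, $P_0>0$ and $\thh_0$ are deterministic and arbitrary, except that $\bhat_{1,0}\ne0$. For definiteness set $u_n=0$ if $\bhat_{1,n}=0$.

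\subsection{Assumptions}
\begin{assumption}\label{ass:noise}
The $w_n$, $n\ge1$, are i.i.d.\ with mean zero, variance $\sigma^2$ and a bounded density, and $\E|w_1|^\nu<\infty$ for some $\nu>2$.
\end{assumption}
\begin{assumption}\label{ass:plant}
All zeros of $B$ lie in $|z|>1$, the polynomials $A-1$ and $B$ are coprime, and $a_p\ne0$ or $b_q\ne0$.
\end{assumption}
Assumption~\ref{ass:plant} is the plant assumption of~\cite{Liu26}. Let $\Theta\subset\R^d$ be the set of parameters that satisfy it.

Let $\F_0$ be a $\sigma$-field independent of the noise, and put $\F_n\triangleq\F_0\vee\sigma(w_1,\ldots,w_n)$. A reference is \emph{causal} if $y_{n+1}^*$ is $\F_n$-measurable for all $n\ge0$. A causal reference is \emph{delayed} if $y_{n+1}^*$ is $\F_{n-1}$-measurable for all $n\ge1$, and \emph{exogenous} if all its values are $\F_0$-measurable. It is \emph{bounded} if $\sup_n|y_n^*|<\infty$ almost surely. A \emph{rule} gives each $y_{n+1}^*$ as a Borel function of $(y_1,\ldots,y_n)$. It can be connected to any plant, and always produces a causal reference.

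For a causal reference, $\bhat_{1,n+1}$ is an affine function of $w_{n+1}$ with $\F_n$-measurable coefficients, and it equals $\bhat_{1,n}$ when the slope is zero. As in~\cite[Appendix~B]{Liu26}, the gain estimates are therefore almost surely all nonzero.

\subsection{Control objectives}
Define
\[
 \pi_n\triangleq\theta^T\ph_n,\qquad \eps_n\triangleq\pi_n-y_{n+1}^*,\qquad
 R_n\triangleq\sum_{t<n}\eps_t^2,\qquad E_n\triangleq\sum_{t<n}(y_{t+1}^*)^2.
\]
The loop is \emph{stable} if $\sum_{t<n}(y_t^2+u_t^2)=O(n)$. Tracking is \emph{optimal} if $n^{-1}\sum_{t=1}^n(y_t-y_t^*)^2\to\sigma^2$. For a bounded reference, both properties follow from $R_n=o(n)$, because $y_{n+1}=y_{n+1}^*+\eps_n+w_{n+1}$ and $B^{-1}$ is stable.

\section{Main Results}\label{sec:main}
Assumptions~\ref{ass:noise} and~\ref{ass:plant} hold from now on. Put $c_*\triangleq(d-1)\sigma^2$. The constant $\chi$ in~\eqref{eq:chi} satisfies $0<\chi<\infty$ by Lemma~\ref{lem:log}.

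\subsection{Instability and its exact exponent}
\begin{theorem}\label{thm:unstable}
Let $\Theta_0\subset\Theta$ be finite or countable, and let $\delta>0$ and $0<\kappa<1/2-1/\nu$. There are a rule and a dense $G_\delta$ subset $\Theta_*$ of $\Theta$ containing $\Theta_0$ with the following properties.
\begin{enumerate}
\item On every output path, $|y_n^*|\le\delta n^{-\kappa}$ for all $n\ge1$, and $E_n\sim c_*\log n$.
\item For every $\theta\in\Theta_*$, almost surely,
\[
 \limsup_{n\to\infty}\frac{\log|y_n|}n=\chi,\qquad
 \liminf_{n\to\infty}\frac{\log|\bhat_{1,n}|}n=-\chi.
\]
\end{enumerate}
For these plants, stability, optimal tracking and strong consistency all fail almost surely.
\end{theorem}
The rule depends on $\Theta_0$, $\delta$, $\kappa$, the noise law and the initial data. It is constructed in Section~\ref{sec:construction}.

\begin{remark}
The noise may be bounded and the plant may be open-loop stable. The instability comes from the dependence of the reference on the noise. If the reference is recorded and replayed with independent noise, the loop is stable by Liu's theorem. Under Gaussian noise, one bounded rule can destabilize only a Lebesgue null set of plants (Remark~\ref{rem:null}). Theorem~\ref{thm:unstable} shows that this null set can be residual in $\Theta$.
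\end{remark}

\begin{theorem}\label{thm:exponent}
For every bounded causal reference, almost surely,
\[
 \limsup_{n\to\infty}\frac{\log(|y_n|+|u_n|)}n\le\chi,\qquad
 \liminf_{n\to\infty}\frac{\log|\bhat_{1,n}|}n\ge-\chi.
\]
\end{theorem}
This is proved in Section~\ref{sec:ls}.

\subsection{The critical energy}
\begin{theorem}\label{thm:energy}
Let the reference be bounded and causal. Almost surely on the event that $E_n/\log n$ is bounded and does not have $c_*$ as a limit point,
\[
 R_n=O(\log n),\qquad \thh_n\to\theta.
\]
In particular, the loop is stable and tracking is optimal almost surely on this event.
\end{theorem}
The proof is in Section~\ref{sec:energy}. The theorem covers $\limsup E_n/\log n<c_*$, so the energy constant in Theorem~\ref{thm:unstable} cannot be lowered. It also covers $E_n/\log n\to c$ for every finite $c>c_*$.

\subsection{Delayed references}
\begin{theorem}\label{thm:delay}
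Suppose that the noise is Gaussian. For every bounded delayed reference and every $\gamma>0$, $R_n=O(n^\gamma)$ almost surely. Hence the loop is stable and tracking is optimal almost surely.
\end{theorem}
The proof is in Section~\ref{sec:delay}. There is no restriction on the reference energy in this theorem, and no assertion about consistency.

\section{LS Identities and Growth Bounds}\label{sec:ls}
Fix $2/\nu<\gamma<1$ and $\max(1/2,2/\nu)<\gamma'<1$.

\subsection{LS identities and regressor decomposition}
We use the Schur complement coordinates of~\cite[Section~4]{Liu26}, with a different complement to $\theta$. Let $Q$ be the identity matrix of order $d$ with column $p+1$ removed. The matrix $L\triangleq[\theta\ Q]$ is invertible because $b_1\ne0$. Write
\[
 \thh_n=s_n\theta+Qv_n,\qquad x_n\triangleq Q^T\ph_n.
\]
Then $s_n=\bhat_{1,n}/b_1$, and $x_n$ is the regressor with $u_n$ deleted. Define
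\[
 M_n\triangleq L^TP_n^{-1}L=\begin{pmatrix}\mu_n&g_n^T\\g_n&G_n\end{pmatrix},\qquad
 \binom{T_n}{S_n}\triangleq L^TP_0^{-1}(\thh_0-\theta)+\sum_{t<n}\binom{\pi_t}{x_t}w_{t+1}.
\]
Thus $\Delta\mu_n=\pi_n^2$ and $\Delta G_n=x_nx_n^T$. Finally put
\begin{align*}
 k_n&\triangleq-G_n^{-1}g_n,& J_n&\triangleq\mu_n-\norm{k_n}_{G_n}^2,& \xi_n&\triangleq\pi_n+k_n^Tx_n,& N_n&\triangleq J_ns_n,\\
 \rho_n&\triangleq G_n^{-1}S_n,& U_n&\triangleq\norm{\rho_n}_{G_n}^2,& f_n&\triangleq\rho_n^Tx_n,& \lambda_n&\triangleq x_n^TG_n^{-1}x_n,
\end{align*}
and $h_n\triangleq\ph_n^TP_n\ph_n$, $V_n\triangleq\norm{\thh_n-\theta}_{P_n^{-1}}^2$. The number $J_n>0$ measures the information about the gain, and $f_n$ is the LS prediction of $w_{n+1}$ from $x_n$.

\begin{lemma}\label{lem:identities}
For $\alpha\in\R$ and $v\in\R^{d-1}$,
\begin{gather}
 \binom\alpha v^{\!T}M_n\binom\alpha v=J_n\alpha^2+\norm{v-\alpha k_n}_{G_n}^2,\label{eq:form}\\
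 J_n(s_n-1)=T_n+k_n^TS_n,\quad v_n=\rho_n+(s_n-1)k_n,\quad V_n=J_n(s_n-1)^2+U_n,\label{eq:normal}\\
 y_{n+1}^*=s_n\pi_n+v_n^Tx_n=f_n+\pi_n+(s_n-1)\xi_n=s_n\xi_n+(\rho_n-k_n)^Tx_n,\label{eq:ref}\\
 \Delta J_n=\frac{\xi_n^2}{1+\lambda_n},\qquad
 \Delta N_n=\frac{\xi_n(\xi_n-f_n+w_{n+1})}{1+\lambda_n},\label{eq:JN}\\
 \Delta U_n=\frac{\lambda_nw_{n+1}^2+2f_nw_{n+1}-f_n^2}{1+\lambda_n}.\label{eq:U}
\end{gather}
Identity~\eqref{eq:U} also holds with $(V_n,h_n,-\eps_n)$ in place of $(U_n,\lambda_n,f_n)$.
\end{lemma}
\begin{proof}
Expanding the right side verifies~\eqref{eq:form}. Block elimination in $M_n(s_n-1,v_n^T)^T=(T_n,S_n^T)^T$ gives~\eqref{eq:normal}, and substitution in~\eqref{eq:ce} gives~\eqref{eq:ref}.

When two responses are regressed on $x_t$, the Sherman--Morrison formula shows that their residual inner product changes at time $n$ by the product of their prediction errors divided by $1+\lambda_n$. For the responses $\pi_n$ and $w_{n+1}$, the prediction errors are $\xi_n$ and $w_{n+1}-f_n$. The three residual inner products are $J_n$, $T_n+k_n^TS_n=N_n-J_n$ and $\sum_{t<n}w_{t+1}^2-U_n$. This proves~\eqref{eq:JN} and~\eqref{eq:U}. With regressor $\ph_n$, the prediction of $w_{n+1}$ is $(\thh_n-\theta)^T\ph_n=-\eps_n$, which gives the last assertion.
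\end{proof}

Since $y_{n+1}=\pi_n+w_{n+1}$ and $B(z)u_n=\pi_n+[A(z)-1]y_{n+1}$, we have
\begin{equation}\label{eq:filter}
 x_n=z_n+\sum_{t<n}C'_{n-t}\pi_t+x_n^0,\qquad z_n\triangleq\sum_{t=1}^nC_{n-t}w_t.
\end{equation}
The vectors $C_j$, $C_j'$ and $x_j^0$ are deterministic and decay exponentially. Consequently
\begin{equation}\label{eq:close}
 \sum_{t\le n}\norm{x_t-z_t}^2\lesssim\mu_n.
\end{equation}
The sequences $z_n$ and $S_n^w\triangleq\sum_{t<n}z_tw_{t+1}$ do not depend on the reference. Their properties are collected in Lemma~\ref{lem:noise}.

\subsection{Estimates for arbitrary causal references}
Write
\[
 F_{a,n}\triangleq\sum_{a\le t<n}\frac{f_t^2}{1+\lambda_t},\qquad
 \Lambda_{a,n}\triangleq\sum_{a\le t<n}\frac{\lambda_t}{1+\lambda_t}.
\]
Sum~\eqref{eq:U} and apply Lemma~\ref{lem:martingale} to the terms in $w_{t+1}$ and $w_{t+1}^2-\sigma^2$. For deterministic $a$ and all $n\ge a$, this gives
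\begin{equation}\label{eq:balance}
 U_n-U_a+F_{a,n}=\sigma^2\Lambda_{a,n}+O\bigl((1+F_{a,n}+\Lambda_{a,n})^{\gamma'}\bigr),
\end{equation}
with a random constant that may depend on $a$. Put $\ell_n\triangleq\log(e+n+\mu_n)$. Call a time $n\ge1$ \emph{regular} if $\mu_n\le n^\gamma$.

\begin{lemma}\label{lem:basic}
For every causal reference, the following hold almost surely.
\begin{enumerate}
\item For all $n\ge1$, $\tr M_n\lesssim n+\mu_n$, $\norm{x_n}^2\lesssim n^\gamma+\mu_n$, and
\begin{gather}
 V_n+F_{0,n}+\sum_{t<n}\Bigl(\frac{\eps_t^2}{1+h_t}+\log(1+h_t)+\log(1+\lambda_t)\Bigr)\lesssim\ell_n,\label{eq:logbound}\\
 J_n|s_n-1|\lesssim\sqrt{\mu_n}\,\bigl(\log(e+\mu_n)+\sqrt{U_n}\bigr).\label{eq:scale}
\end{gather}
\item At regular times, $G_n\asymp nI$, $\lambda_n\lesssim n^{\gamma-1}$ and $U_n\lesssim1+\norm{S_n^w}^2/n\lesssim H_n$.
\item Uniformly over intervals $[a,n]$ of regular times, $\sum_{a\le t<n}f_t^2=c_*\log(n/a)+O(\ell_n^{\gamma'})$.
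\end{enumerate}
The constants here and in~\eqref{eq:balance} are tight in the following sense. For fixed $\theta$ and $\eta>0$, they are below a deterministic bound with probability at least $1-\eta$. This bound is the same for all causal references and all starting times in~\eqref{eq:balance}.
\end{lemma}
The bound~\eqref{eq:logbound} is classical~\cite{LW82,Guo95}, and (iii) is a form of Wei's logarithm law~\cite{Wei87}. We include the proofs because we need the uniformity.
\begin{proof}
(i) The first two bounds follow from~\eqref{eq:close} and Lemma~\ref{lem:noise}. The logarithmic sums in~\eqref{eq:logbound} equal $\log(\det M_n/\det M_0)$ and $\log(\det G_n/\det G_0)$, so they are $O(\ell_n)$. The other terms are bounded by~\eqref{eq:balance} with $a=0$ and by its analogue for $V_n$, since $\lambda/(1+\lambda)\le\log(1+\lambda)$. By Lemma~\ref{lem:martingale} and~\eqref{eq:close},
\begin{equation}\label{eq:scores}
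 |T_n|+\norm{S_n-S_n^w}\lesssim\sqrt{\mu_n}\log(e+\mu_n).
\end{equation}
Together with $|k_n^TS_n|\le\sqrt{\mu_nU_n}$ and~\eqref{eq:normal}, this gives~\eqref{eq:scale}.

(ii) At regular times, $G_n\succeq\frac12\sum_{t<n}z_tz_t^T-O(n^\gamma)I$ by~\eqref{eq:close}. Also $G_n\succeq G_0$. The claims follow from (i), \eqref{eq:scores} and Lemma~\ref{lem:noise}.

(iii) Use~\eqref{eq:balance} on $[0,n]$ and on $[0,a]$, and subtract. By (i) and (ii), $F_{a,n}=\sigma^2\Lambda_{a,n}+O(\ell_n^{\gamma'})$. Replace $f_t^2/(1+\lambda_t)$ by $f_t^2$, and $\lambda_t/(1+\lambda_t)$ by $\log(1+\lambda_t)$. Each relative error is at most $\lambda_t$. By~\eqref{eq:logbound}, the total error on $[2^i,2^{i+1})\cap[a,n)$ is $O((i+1)2^{i(\gamma-1)})$, which is summable in $i$. Finally, $\log(\det G_n/\det G_a)=(d-1)\log(n/a)+O(1)$ by (ii).

Every constant used is bounded by a deterministic increasing function of finitely many variables $Z$ from Lemma~\ref{lem:martingale} and of constants that depend only on the noise. This proves tightness.
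\end{proof}

\subsection{Growth of the residuals}
The next lemma adapts the trace inequality and product argument of Guo and Chen~\cite{GC91}. Part (i) is a version of Guo's bound at times of inaccurate gain~\cite[Lemma~7.1]{Guo95}. Put $\underline s_n\triangleq\min\{1,|s_0|,\ldots,|s_{n-1}|\}$.

\begin{lemma}\label{lem:growth}
For every bounded causal reference, the following hold almost surely.
\begin{enumerate}
\item Along any sequence of times with $J_n=O(\ell_n)$, we have $R_n=o(n^\gamma)$. This applies to any sequence along which $|s_n-1|$ is bounded away from zero.
\item Along the full sequence, $R_n\le(n^\gamma\underline s_n^{-2})^{1+o(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonnegative numbers $\omega_t\triangleq\tr(G_t^{-1}-G_{t+1}^{-1})+\tr(M_t^{-1}-M_{t+1}^{-1})$ are summable. The first trace equals $\norm{G_t^{-1}x_t}^2/(1+\lambda_t)$, so $\lambda_t-1\le\lambda_t^2/(1+\lambda_t)\le\omega_t\norm{x_t}^2$. The same argument applies to $h_t$. Hence
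\begin{equation}\label{eq:trace}
 1+\lambda_t\le2+\omega_t\norm{x_t}^2,\qquad 1+h_t\le2+\omega_t(\pi_t^2+\norm{x_t}^2).
\end{equation}
For $t\le n$, we have $(s_t-1)^2+\norm{v_t}^2\lesssim V_t\lesssim\ell_n$, and $\norm{x_t}^2\lesssim n^\gamma+R_t$ by~\eqref{eq:filter}.

Suppose that $\tau=\tau(n)\le n$ satisfies $J_\tau=O(\ell_n)$, and that $|s_t|\ge1/2$ for $\tau<t<n$. For $t<\tau$, \eqref{eq:ref} and~\eqref{eq:JN} give
\[
 \eps_t^2\le2(1+\lambda_t)\Bigl(\frac{f_t^2}{1+\lambda_t}+(s_t-1)^2\Delta J_t\Bigr).
\]
For $\tau<t<n$, \eqref{eq:ref} gives $\pi_t^2\lesssim\ell_n(1+\norm{x_t}^2)$, and so $1+h_t\lesssim\ell_n(1+\omega_t\norm{x_t}^2)$. By~\eqref{eq:logbound} and~\eqref{eq:trace}, there are therefore $c_t\ge0$, depending on $n$, such that
\[
 \eps_t^2\le c_t\bigl(1+\omega_t(n^\gamma+R_t)\bigr)\quad(t<n,\ t\ne\tau),\qquad \sum_{t<n}c_t\lesssim\ell_n^2.
\]
For any fixed $t_0$, the inequality $\log(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality give
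\[
 \sum_{t<n}\log(1+c_t\omega_t)\le t_0\log(1+C\ell_n^2)+C\ell_n\Bigl(\sum_{t\ge t_0}\omega_t\Bigr)^{1/2}.
\]
The left side is thus $o(\ell_n)$. Iterate the inequality for $n^\gamma+R_t$ and use $e^{\ell_n}\lesssim n+R_n$ to obtain
\begin{equation}\label{eq:onestep}
 R_n\le(n+R_n)^{o(1)}\bigl(n^\gamma+\eps_\tau^2\mathbf 1_{\{\tau<n\}}\bigr).
\end{equation}

For (i), take $\tau=n$. Then $R_n\le n^{\gamma+o(1)}$, and the same argument with a slightly smaller exponent gives $R_n=o(n^\gamma)$. The second assertion of (i) follows from $J_n(s_n-1)^2\le V_n$.

For (ii), let $\tau$ be the last time before $n$ with $|s_\tau|<1/2$, or $0$ if there is none. Then $J_\tau\lesssim\ell_n$, and $R_\tau\lesssim n^\gamma$ by (i). By~\eqref{eq:ref}, $\eps_\tau^2\lesssim\ell_nn^\gamma\underline s_n^{-2}$. Substitution in~\eqref{eq:onestep} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
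By~\eqref{eq:rls}, $s_{t+1}=s_t+r_t(\eps_t+w_{t+1})$ for an $\F_t$-measurable $r_t$. If $r_t\ne0$, put $\alpha_t=\eps_t+s_t/r_t$, so that
\[
 \frac{s_{t+1}}{s_t}=\frac{\alpha_t+w_{t+1}}{\alpha_t-\eps_t}.
\]
With $\Phi$ as in Lemma~\ref{lem:log}, $|\alpha_t-\eps_t|\le e^{\Phi(\alpha_t)}(e^\chi+C|\eps_t|)$. Hence $\log|s_{t+1}/s_t|$ has conditional mean at least $-\chi-C|\eps_t|$ and uniformly bounded conditional variance. Both statements also hold if $r_t=0$. Lemma~\ref{lem:martingale} gives
\[
 \log|s_n|\ge-\chi n-C\sqrt{nR_n}-o(n).
\]
At times with $|s_n|<1/2$, we have $R_n=o(n)$ by Lemma~\ref{lem:growth}(i). Thus $\log|s_n|\ge-\chi n-o(n)$ along the full sequence. Lemma~\ref{lem:growth}(ii) now gives $R_n\le e^{2\chi n+o(n)}$. It remains to note that $y_n^2+u_n^2\lesssim n+R_{n+1}$.
\end{proof}

\begin{remark}\label{rem:null}
Let the noise be Gaussian, and fix a rule that is bounded on every path. Under the prior $\mathcal N(\thh_0,\sigma^2P_0)$, the estimate $\thh_n$ is the posterior mean. It therefore converges almost surely for Lebesgue almost every $\theta$, as in Kumar's argument~\cite{Kumar90}. For such $\theta\in\Theta$ we get $R_n=o(n)$, from Lemma~\ref{lem:growth}(i) if $\lim s_n\ne1$ and from Lemma~\ref{lem:growth}(ii) otherwise.
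\end{remark}

\section{Stability at Noncritical Energy}\label{sec:energy}
The comparison of times $n$ and $\sqrt n$ below comes from~\cite[Lemma~4.3]{Liu26}. Liu then uses exogeneity to show that the reference cannot cancel $f_t$. We show instead that cancellation forces the energy constant to equal $c_*$.

\begin{lemma}\label{lem:information}
Almost surely on the event in Theorem~\ref{thm:energy}, along any sequence of times with $R_n=o(n^\gamma)$,
\begin{equation}\label{eq:information}
 \mu_n\lesssim J_n+\log n,\qquad J_n>(\log n)^{3/4}\ \text{eventually},\qquad s_n\to1.
\end{equation}
\end{lemma}
\begin{proof}
These times are eventually regular, since $\mu_n\le\mu_0+2E_n+2R_n$. Let $\mathcal I=\{t<n:h_t\le1\}$. By~\eqref{eq:logbound}, $\mathcal I$ omits only $O(\log n)$ times, and $\sum_{\mathcal I}\pi_t^2\le2E_n+2\sum_{\mathcal I}\eps_t^2\lesssim\log n$. Each omitted time has $\norm{x_t}^2\lesssim n^\gamma$, so eventually $\sum_{\mathcal I}x_tx_t^T\succeq G_n/2$. By~\eqref{eq:form},
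\[
 \tfrac12\norm{k_n}_{G_n}^2\le2\sum_{\mathcal I}(\pi_t+k_n^Tx_t)^2+2\sum_{\mathcal I}\pi_t^2\le2J_n+O(\log n).
\]
This proves the first assertion.

Suppose that $J_n\le(\log n)^{3/4}$ along a subsequence. Then $\mu_n\lesssim\log n$, so $b=\lfloor\sqrt n\rfloor$ is regular. Since $M_b\preceq M_n$, \eqref{eq:form} gives
\[
 \mu_b\le2J_n+2\norm{k_n}_{G_b}^2\lesssim J_n+(b/n)\mu_n\lesssim(\log n)^{3/4}.
\]
Put $a=\lceil(\log n)^{1/\gamma}\rceil$. Every $t\in[a,b]$ is regular, and $(s_t-1)^2\lesssim\mu_bH_n^2/J_t^2$ by~\eqref{eq:scale}. If $J_{t+1}\le2J_t$, then~\eqref{eq:ref} and~\eqref{eq:JN} give
\[
 (y_{t+1}^*-f_t)^2\lesssim\pi_t^2+\mu_bH_n^2\,(J_t^{-1}-J_{t+1}^{-1}).
\]
There are only $O(H_n)$ times $t\in[a,b)$ with $J_{t+1}>2J_t$. At each of them $(y_{t+1}^*-f_t)^2=O(1)$, because $f_t^2\le U_t\lambda_t$. Therefore
\[
 \sum_{a\le t<b}(y_{t+1}^*-f_t)^2\lesssim\mu_bH_n^2=o(\log b).
\]
By Lemma~\ref{lem:basic}(iii), $\sum_{a\le t<b}f_t^2\sim c_*\log b$. Also $E_a\lesssim\log a\lesssim H_n$. The triangle inequality in $\ell^2$ gives $E_b/\log b\to c_*$, which was excluded.

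The first two assertions give $\mu_n\lesssim J_n^{4/3}$ and $H_n\lesssim\log J_n$. Hence $|s_n-1|\lesssim J_n^{-1/3}\log J_n\to0$ by~\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
By Lemmas~\ref{lem:growth}(i) and~\ref{lem:information}, $|s_n-1|$ cannot stay away from zero along a subsequence. Thus $s_n\to1$ and $\inf_n\underline s_n>0$. Lemma~\ref{lem:growth}(ii), with a slightly smaller exponent, gives $R_n=o(n^\gamma)$. So~\eqref{eq:information} holds along the full sequence, and all large times are regular. By~\eqref{eq:normal},
\[
 \norm{v_n}_{G_n}^2\le2U_n+2(s_n-1)^2\mu_n\lesssim V_n+\log n\lesssim\log n.
\]
It follows that $v_n\to0$ and $v_n^Tx_n\to0$. Hence $\thh_n\to\theta$, and $\eps_n$ is bounded by~\eqref{eq:ref}. By~\eqref{eq:logbound}, the times with $h_t\le1$ contribute $O(\log n)$ to $R_n$, and there are only $O(\log n)$ other times.
\end{proof}

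\section{Construction of the Destabilizing Reference}\label{sec:construction}
Fix $\delta$ and $\kappa$ as in Theorem~\ref{thm:unstable}, and choose $2/\nu<\gamma<1-2\kappa$. Put $D_t\triangleq E_t-c_*\log t$. Let $n_0\ge2$ be large enough that $\sqrt{c_*/t}\le\delta(t+1)^{-\kappa}$ for all $t\ge n_0$.

\subsection{One burst}
\begin{lemma}\label{lem:burst}
Let $\theta\in\Theta$, $0<\eta<\min(1,c_*,\chi)$ and $t_0\ge n_0$. Let a rule for $y_1^*,\ldots,y_{t_0}^*$ be given. There are a deterministic $n\ge t_0^2$ and an extension of the rule through $y_{n+1}^*$ such that, with probability greater than $1-\eta$ under the plant $\theta$,
\begin{equation}\label{eq:constraints}
 |y_t^*|\le\delta t^{-\kappa},\qquad |D_t-D_{t_0}|\le\eta\log t\qquad(t_0<t\le n+1),
\end{equation}
and $|y_{n+1}|\ge e^{(\chi-\eta)(n+1)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the rule.} For the given $\theta$, the quantities $x_t,M_t,s_t,v_t$ are functions of the outputs up to time $t$. By~\eqref{eq:normal}, so are $k_t,\lambda_t,f_t$ and $N_t$. Since $s_t\ne0$, a rule can prescribe $\pi_t$, or equivalently $\xi_t$, by choosing $y_{t+1}^*$ according to~\eqref{eq:ref}.

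By Lemma~\ref{lem:log}, there are $\beta\ne0$ and $r_0>0$ such that
\begin{equation}\label{eq:beta}
 \E\log|1+\beta(w_1+r)|\le-\chi+\eta/4\qquad(|r|\le r_0).
\end{equation}
For a large integer $a>t_0$, put
\[
 K=2^a,\qquad m=2^{2^K},\qquad n=K^2m,\qquad \epsilon=K^3m^{(\gamma-1)/2}.
\]
Then $H_n\asymp K$ and $K^2\epsilon=o(n^{-\kappa})$ as $a\to\infty$. Let $\varsigma$ be the sign of $N_m$. Let $\tau$ be the first $t\in[m,Km)$ with $\varsigma N_t\le0$, or $Km$ if there is none. The rule has five phases:
\[
\begin{array}{lll}
 \text{wait}&t_0\le t<a:&y_{t+1}^*=[(c_*-\eta/2)\log(1+1/t)]^{1/2},\\[2pt]
 \text{hold}&a\le t<m:&\pi_t=0,\\[2pt]
 \text{steer}&m\le t<\tau:&\xi_t=\varsigma f_t/2,\\[2pt]
 \text{contract}&\tau\le t<n:&\xi_t=\beta(1+\lambda_t)N_t,\\[2pt]
 \text{release}&t=n:&y_{n+1}^*=\pm1/n,\ \text{with }y_{n+1}^*v_n^Tx_n\le0.
\end{array}
\]
For the analysis, continue with zero reference afterwards.

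\emph{Step 2: waiting.} The bounds~\eqref{eq:constraints} hold for $t\le a$, with $\eta/2$ in place of $\eta$. If this phase lasted forever, $E_t/\log t$ would tend to $c_*-\eta/2$. By Theorem~\ref{thm:energy} and Lemma~\ref{lem:information}, almost surely for all large $a$,
\begin{equation}\label{eq:start}
 \mu_a\lesssim\log a,\qquad J_a>(\log a)^{3/4}.
\end{equation}

We now discard an event of probability less than $\eta$, which may depend on $a$. On its complement we require~\eqref{eq:start}, and deterministic bounds independent of $a$ on the following tight quantities:
\begin{itemize}
\item the constants in~\eqref{eq:start} and in Lemmas~\ref{lem:basic} and~\ref{lem:noise};
\item the constant in~\eqref{eq:balance} with starting time $m$;
\item $\norm{S_t^w}^2/t$ at $t=m$ and $t=Km$;
\item the variables $Z$ in the two further uses of Lemma~\ref{lem:martingale}, in Steps 5 and 6.
\end{itemize}
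All constants below are then deterministic and independent of $a$. We show that the conclusions hold on the remaining event once $a$ is large.

\emph{Step 3: holding.} For $a\le t\le m$ we have $\mu_t=\mu_a$, so $t$ is regular. By~\eqref{eq:scale} and~\eqref{eq:start}, $(s_t-1)^2\lesssim H_t^2(\log a)^{-1/2}$. For $a\le t<m$, we have $y_{t+1}^*=f_t+(s_t-1)\xi_t$ and $\xi_t^2=(k_t^Tx_t)^2\le\mu_a\lambda_t$. Thus $|y_{t+1}^*|\lesssim t^{(\gamma-1)/2}\log t=o(t^{-\kappa})$. Since $\sum_{a\le j<t}\xi_j^2\lesssim J_t\le\mu_a$, we also have
\begin{equation}\label{eq:holdenergy}
 \sum_{a\le j<t}(y_{j+1}^*-f_j)^2\lesssim H_t^2(\log a)^{1/2}\lesssim(\log t)^{3/4}\qquad(a\le t\le m).
\end{equation}
At time $m$, $U_m\lesssim1$ by Lemma~\ref{lem:basic}(ii). Hence $|N_m|\lesssim\log a$ by~\eqref{eq:scale}.

\emph{Step 4: bounds while $J_t\le K$.} Let $m\le t\le n$ and $J_t\le K$. From $M_m\preceq M_t$ and~\eqref{eq:form}, $\norm{k_t}_{G_m}^2\le2J_t+2\mu_m$. Thus $\norm{k_t}^2\lesssim K/m$, and
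\[
 \mu_t=J_t+\norm{k_t}_{G_t}^2\lesssim K+(K/m)(n+\mu_t).
\]
Absorbing the last term gives $\mu_t\lesssim K^3$. So $t$ is regular, $U_t\lesssim K$ and $\norm{\rho_t}^2\lesssim K/m$. By~\eqref{eq:close} and Lemma~\ref{lem:noise}, $\norm{x_t}(1+|w_{t+1}|)\lesssim K^{3/2}n^{\gamma/2}$. With~\eqref{eq:scale} and $J_t\ge J_0$, we obtain
\begin{equation}\label{eq:apriori}
 \mu_t\lesssim K^3,\qquad \lambda_t\le1,\qquad |s_t|\lesssim K^2,\qquad
 |f_t|(1+|w_{t+1}|)+|k_t^Tx_t|\lesssim\epsilon.
\end{equation}

\emph{Step 5: steering.} For $m\le t\le\tau$, \eqref{eq:JN} gives $J_t=J_m+F_{m,t}/4$. It also gives, with Lemma~\ref{lem:martingale},
\[
 \varsigma N_t\le|N_m|-\frac{F_{m,t}}4+\frac12\sum_{m\le j<t}\frac{f_jw_{j+1}}{1+\lambda_j}
 \le|N_m|-\frac{F_{m,t}}8+C.
\]
The left side is positive for $t<\tau$, so $F_{m,t}+J_t\lesssim\log a$ for these $t$. By~\eqref{eq:apriori} at time $\tau-1$, the same bound holds at $t=\tau$.

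Suppose that $\tau=Km$. Then~\eqref{eq:apriori} holds on $[m,Km]$, all these times are regular, and $U_{Km}\lesssim1$. By~\eqref{eq:balance}, $\Lambda_{m,Km}\lesssim\log a$. On the other hand, $\lambda_t\le1$ gives
\[
 \Lambda_{m,Km}\ge\frac12\log\frac{\det G_{Km}}{\det G_m}\ge\frac12\log K-C=\frac{a\log2}2-C.
\]
This is impossible for large $a$. So $\tau<Km$, and $N_t$ changes sign at $\tau$. By~\eqref{eq:JN} and~\eqref{eq:apriori}, $|N_\tau|\le|\Delta N_{\tau-1}|\lesssim\epsilon$.

\emph{Step 6: contraction.} For $\tau\le t<n$, \eqref{eq:JN} becomes
\[
 N_{t+1}=N_t\,[1+\beta(w_{t+1}+\xi_t-f_t)].
\]
Let $\bar r_t$ be the point of $[-r_0,r_0]$ nearest to $\xi_t-f_t$. Apply Lemma~\ref{lem:martingale} to the centered logarithms below, with coefficients $\mathbf 1_{\{\tau\le j<n\}}$. By~\eqref{eq:beta} and Lemma~\ref{lem:log},
\[
 \sum_{\tau\le j<t}\log|1+\beta(w_{j+1}+\bar r_j)|\le C-(\chi-\eta/2)(t-\tau)\qquad(\tau\le t\le n).
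\]
Assume inductively that $J_j\le K$ and $\bar r_j=\xi_j-f_j$ for $\tau\le j<t$. Then
\begin{equation}\label{eq:contract}
 |N_j|\lesssim\epsilon\,e^{-(\chi-\eta/2)(j-\tau)}\qquad(\tau\le j\le t),
\end{equation}
with a constant independent of $t$. Hence $J_t-J_\tau=\beta^2\sum_{\tau\le j<t}(1+\lambda_j)N_j^2\lesssim\epsilon^2$, and so $J_t\le K$. If $t<n$, \eqref{eq:apriori} and~\eqref{eq:contract} give $|\xi_t|+|f_t|\lesssim\epsilon$, so $\bar r_t=\xi_t-f_t$. The induction therefore reaches $t=n$.

\emph{Step 7: the constraints and the burst.} On $[m,n)$ we have shown~\eqref{eq:apriori} and $|\xi_t|\lesssim\epsilon$. By~\eqref{eq:ref}, $|y_{t+1}^*|\lesssim K^2\epsilon=o(n^{-\kappa})$ there. With Step 3 and $|y_{n+1}^*|=1/n$, this proves the first bound in~\eqref{eq:constraints}. Again by~\eqref{eq:ref},
\[
 \sum_{m\le t<n}(y_{t+1}^*-f_t)^2\lesssim\mu_n+K^4J_n\lesssim K^5\lesssim(\log m)^{3/4}.
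\]
Combine this with~\eqref{eq:holdenergy}, Lemma~\ref{lem:basic}(iii) and the Cauchy--Schwarz inequality. For $a\le t\le n$,
\[
 |D_t-D_a|\lesssim(\log t)^{\gamma'}+(\log t)^{7/8}.
\]
The last step changes $D_t$ by $O(1/n)$. With Step 2, this proves the second bound in~\eqref{eq:constraints} for large $a$.

Finally, $|s_n|\le|N_n|/J_0$ and $n-\tau\ge(1-1/K)n$. By~\eqref{eq:ref} and~\eqref{eq:contract},
\[
 |\pi_n|\ge\frac1{n|s_n|}\gtrsim n^{-1}e^{(\chi-\eta/2)(1-1/K)n}.
\]
Since $|w_{n+1}|\lesssim n^{\gamma/2}$, the bound on $y_{n+1}=\pi_n+w_{n+1}$ follows for large $a$.
\end{proof}

\subsection{Infinitely many bursts}
\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Enlarge $\Theta_0$ to a countable dense subset of $\Theta$. Let $\theta_1,\theta_2,\ldots$ list each of its points infinitely often. Choose $\eta_j\downarrow0$ with $\eta_1<\min(1,c_*,\chi)$, and set $y_t^*=0$ for $t\le n_0$.

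Suppose that the rule is defined through $y_{n_{j-1}}^*$. Apply Lemma~\ref{lem:burst} with $(\theta,\eta,t_0)=(\theta_j,\eta_j,n_{j-1})$ and put $n_j=n+1$. Modify the extension as follows. From the first time that its proposed value would violate~\eqref{eq:constraints}, use $y_{t+1}^*=[c_*\log(1+1/t)]^{1/2}$ through $y_{n_j}^*$. This value obeys the amplitude bound and keeps $D_t$ constant. So~\eqref{eq:constraints} now holds on every output path, and the successful paths of the lemma are unchanged.

Since $n_j\ge n_{j-1}^2$, for $n_{j-1}<t\le n_j$ we have
\[
 |D_t-D_{n_0}|\le\Bigl(\eta_j+\sum_{1\le i<j}2^{i-j+1}\eta_i\Bigr)\log t=o(\log t).
\]
This proves (i).

Let $\Prob_\theta$ be the law of the outputs when this rule is connected to the plant $\theta$. Put
\[
 \mathcal A_j=\{|y_{n_j}|\ge e^{(\chi-\eta_j)n_j}\},\qquad
 O_j=\{\theta\in\Theta:\Prob_\theta(\mathcal A_j)>1-\eta_j\}.
\]
Then $\theta_j\in O_j$. We claim that $O_j$ is open in $\Theta$. Let $\phi$ be the noise density. The outputs $y_1,\ldots,y_{n_j}$ have joint density $\prod_{t<n_j}\phi(y_{t+1}-\theta^T\ph_t)$, where $\ph_t$ is a function of the outputs that does not involve $\theta$. Replacing one factor at a time gives
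\[
 |\Prob_{\theta'}(\mathcal A_j)-\Prob_\theta(\mathcal A_j)|
 \le\sum_{t<n_j}\E_\theta\int|\phi(x+(\theta-\theta')^T\ph_t)-\phi(x)|\,dx.
\]
This tends to zero as $\theta'\to\theta$, by continuity of translation in $L^1$ and dominated convergence.

Thus $\Theta_*\triangleq\bigcap_i\bigcup_{j\ge i}O_j$ is a $G_\delta$ subset of $\Theta$ that contains the dense set $\Theta_0$. For $\theta\in\Theta_*$,
\[
 \Prob_\theta(\mathcal A_j\text{ infinitely often})\ge\limsup_j\Prob_\theta(\mathcal A_j)=1.
\]
Hence $\limsup n^{-1}\log|y_n|\ge\chi$ and $\limsup n^{-1}\log R_n\ge2\chi$ almost surely. By Lemma~\ref{lem:growth}(ii), $\liminf n^{-1}\log\underline s_n\le-\chi$, and so $\liminf n^{-1}\log|s_n|\le-\chi$. Theorem~\ref{thm:exponent} supplies the opposite inequalities.
\end{proof}

\section{Stability for Delayed References}\label{sec:delay}
In this section the noise is Gaussian, the reference is bounded and delayed, and $\gamma=1/10$. Call a time $t\ge1$ \emph{quiet} if $R_t\le t^\gamma$. The reference may have linear energy, so quiet times need not be regular.

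\subsection{Estimates at quiet times}
Let $c_t$ be adapted, and let $a\ge0$, $i\ge2$ and $\vartheta>0$ be deterministic. The maximal inequality for the Gaussian exponential martingale shows that, with probability at least $1-2i^{-2}$,
\begin{equation}\label{eq:gauss}
 \Bigl|\sum_{a\le t<n}c_tw_{t+1}\Bigr|\le\frac{\vartheta\sigma^2}2\sum_{a\le t<n}c_t^2+\frac{2\log i}\vartheta
 \qquad\text{for all }n\ge a.
\end{equation}

\begin{lemma}\label{lem:quiet}
Almost surely, at quiet times, $G_t\asymp tI$, $\mu_t\lesssim t$, $\norm{x_t}^2\lesssim t^\gamma$ and $U_t\lesssim H_t$.
\end{lemma}
\begin{proof}
Put $d_t=\sum_{j<t}C'_{t-j}y_{j+1}^*$. Then $\sup_t\norm{d_t}\le D$ for some random integer $D$, and~\eqref{eq:filter} gives
\begin{equation}\label{eq:close2}
 \sum_{j\le t}\norm{x_j-z_j-d_j}^2\lesssim1+R_t.
\end{equation}
This gives the upper bounds on $G_t$ and $x_t$. Also $\mu_t\le\mu_0+2E_t+2R_t\lesssim t$.

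For a unit vector $v$, we have $(v^T(z_j+d_j))^2\ge(|v^Tz_j|-D)_+^2$. For each integer $D$, the averages of the right side converge by the ergodic theorem, as in the proof of Lemma~\ref{lem:noise}. They are equicontinuous in $v$ because $\sum_{j<t}\norm{z_j}^2=O(t)$, so the convergence is uniform. The limit is positive because the stationary law of $z_j$ is a nondegenerate Gaussian. With~\eqref{eq:close2}, this proves $G_t\gtrsim tI$.

Apply~\eqref{eq:gauss} with $a=0$ and $\vartheta=(2^{-i}\log i)^{1/2}$ for $2^i\le t<2^{i+1}$. The Borel--Cantelli lemma gives $\sum_{j<t}d_jw_{j+1}=O(\sqrt{tH_t})$. By~\eqref{eq:close2} and Lemmas~\ref{lem:martingale} and~\ref{lem:noise}, $S_t=O(\sqrt{tH_t})$ at quiet times. Hence $U_t\lesssim H_t$.
\end{proof}

The next lemma is the only place where the delay is used. It shows that the gain estimate cannot remain small for long without generating information.

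\begin{lemma}\label{lem:window}
Almost surely, uniformly over intervals $[a,n]$ of quiet times,
\[
 \log(n/a)\lesssim W+\sqrt{W(J_n-J_a+F_{a,n})},\qquad W\triangleq H_n+\sum_{a\le t<n}s_t^2\xi_t^2.
\]
\end{lemma}
\begin{proof}
Increasing $a$ by a bounded factor changes the left side by $O(1)$ and does not increase the right side. We may therefore assume that $a$ is a large power of two, that $a-1$ is also quiet, and that $n\ge4a$.

Put $\psi_t=\rho_t-k_t=G_t^{-1}(S_t+g_t)$. This is the LS coefficient of $y_{t+1}$ on $x_t$. Its recursion and~\eqref{eq:ref} give
\begin{equation}\label{eq:psi}
 \Delta\psi_t=\frac{G_t^{-1}x_t}{1+\lambda_t}(w_{t+1}+\xi_t-f_t),\qquad
 s_t\xi_t=y_{t+1}^*-\psi_t^Tx_t.
\end{equation}
For $a-1\le t<n$, Lemma~\ref{lem:quiet} gives $\norm{k_t}+\lambda_t+|f_t|\lesssim1$. Also $\pi_t^2\lesssim1+R_{t+1}\lesssim t^\gamma$. Hence $\norm{\Delta\psi_t}\lesssim t^{\gamma-1}$.

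Let $e_1$ be the first coordinate vector, and put $\alpha_t=e_1^T\psi_t$. The variables $x_t-w_te_1$, $G_t$, $\psi_{t-1}$ and $y_{t+1}^*$ are $\F_{t-1}$-measurable. Choose $c>0$ such that every interval of length $2c$ has noise probability at most $1/8$. Call $t$ \emph{good} if
\[
 |y_{t+1}^*-\psi_{t-1}^Tx_t|\ge c|\alpha_{t-1}|,\qquad
 |e_1^TG_t^{-1}x_t|\ge c\,e_1^TG_t^{-1}e_1,\qquad
 |w_{t+1}+\xi_t-f_t|\ge c.
\]
Each inequality fails with conditional probability at most $1/8$, given $\F_{t-1}$ for the first two and $\F_t$ for the third.

Call an interval $\mathcal I$ with first point $j$ a \emph{block} if $j^{1/4}\le|\mathcal I|\le3j^{1/4}$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, at least half of the times in every sufficiently late block are good. The variable $(\sum_{\mathcal I}\norm{z_t}^2)^{1/2}$ has mean $O(|\mathcal I|^{1/2})$, and is a Lipschitz function of the noise with constant $\sum_i\norm{C_i}$. Gaussian concentration and the Borel--Cantelli lemma give $\sum_{\mathcal I}\norm{z_t}^2\lesssim|\mathcal I|$ for all blocks. By~\eqref{eq:close2}, $\sum_{\mathcal I}\norm{x_t}^2\lesssim|\mathcal I|$ for blocks contained in $[a,n)$.

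On such a block, $\psi_t$ varies by $O(j^{\gamma-3/4})$, and $|(\psi_t-\psi_{t-1})^Tx_t|\lesssim j^{\gamma-3/4}$. At each good time $t\in\mathcal I$, \eqref{eq:psi} therefore gives $\max_{i\in\mathcal I}\alpha_i^2\lesssim s_t^2\xi_t^2+t^{2\gamma-3/2}$. Partition $[a,n)$ into blocks and sum over good times. Since $2\gamma-3/2<-1$,
\begin{equation}\label{eq:alpha}
 \sum_{a\le t<n}\alpha_t^2(1+\norm{x_t}^2)\lesssim W.
\end{equation}

In particular, some $b\in[n/2,n)$ satisfies $b\alpha_b^2\lesssim W$. Put $\beta_t=t\,e_1^TG_t^{-1}x_t/(1+\lambda_t)$, so that $|\beta_t|\lesssim\norm{x_t}$. Then
\[
 b\alpha_b^2\ge\sum_{a\le t<b}t(\alpha_{t+1}^2-\alpha_t^2)
 =\sum_{a\le t<b}t(\Delta\alpha_t)^2+2\sum_{a\le t<b}\alpha_t\beta_t(w_{t+1}+\xi_t-f_t).
\]
At good times $t(\Delta\alpha_t)^2\gtrsim1/t$. Partitioning $[a,b)$ into blocks shows that the first sum on the right is $\gtrsim\log(b/a)\gtrsim\log(n/a)$. For the noise part of the second sum, use~\eqref{eq:gauss} with $a=2^i$ and $\vartheta=1$. By the Borel--Cantelli lemma and~\eqref{eq:alpha}, this part is $O(W+H_n)=O(W)$. The remaining part is $O(\sqrt{W(J_n-J_a+F_{a,n})})$ by the Cauchy--Schwarz inequality.
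\end{proof}

\subsection{A lower bound on the gain estimate}
\begin{proof}[Proof of Theorem~\ref{thm:delay}]
We first show that
\begin{equation}\label{eq:Jlower}
 \log J_n\gtrsim H_n\qquad\text{for all large }n.
\end{equation}
We may assume that $J_n\le\sqrt{\log n}$. Every $t\in[e^{\sqrt{\log n}},n]$ then has $J_t\le\log t$, so it is quiet by Lemma~\ref{lem:growth}(i). Let $[b,b^2]$ lie in this range. By~\eqref{eq:logbound}, $J_{b^2}+F_{b,b^2}\lesssim\log b$. Lemma~\ref{lem:window} therefore gives $\sum_{b\le t<b^2}s_t^2\xi_t^2\gtrsim\log b$. On this interval, $s_t^2\le2+2V_t/J_t\lesssim(\log b)/J_b$. Hence $J_{b^2}-J_b\gtrsim J_b$. The range contains $\gtrsim H_n$ consecutive intervals of this form, which proves~\eqref{eq:Jlower}.

Gaussian noise has all moments, so Lemma~\ref{lem:growth} holds for every exponent in $(0,1)$. If $s_t<1/2$ for all large $t$, its part (i) proves the theorem. Suppose instead that $s_t\ge1/2$ infinitely often. By part (ii), it suffices to show that $s_n>\frac12H_n^{-2}$ for all large $n$.

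Assume that this fails. Take a large $t_0$ with $s_{t_0}\ge1/2$, and let $n$ be the first later time with $s_n\le\frac12H_n^{-2}$. Let $a\in[t_0,n)$ be the last time with $s_a>H_n^{-2}$. Then $0<s_t\le H_n^{-2}$ for $a<t<n$. By Lemma~\ref{lem:growth}(i) and $R_a\le R_{a+1}$, all times in $[a,n]$ are quiet.

Write $Y=J_n-J_a$ and $F=F_{a,n}$. Since $f_t^2\le U_t\lambda_t$, Lemma~\ref{lem:quiet} gives $F\lesssim H_n\Lambda_{a,n}\lesssim H_n(1+\log(n/a))$. Apply Lemma~\ref{lem:window} on $[a+1,n]$, where $W\lesssim H_n+H_n^{-4}Y$. We obtain
\[
 F\le CH_n\bigl(W+\sqrt{W(Y+F)}\bigr)\le\tfrac15(Y+F)+O(H_n^3+H_n^{-2}Y).
\]
For large $t_0$, this gives $F\le Y/2+O(H_n^3)$.

In~\eqref{eq:JN}, use $\xi_t(\xi_t-f_t)\ge(\xi_t^2-f_t^2)/2$. By Lemma~\ref{lem:martingale}, $\sum_{j<t}\xi_jw_{j+1}/(1+\lambda_j)=O(J_n^{2/3})$ at both $t=a$ and $t=n$. Therefore
\[
 N_n\ge H_n^{-2}J_a+Y/4-O(H_n^3+J_n^{2/3})\ge H_n^{-2}J_n-O(H_n^3+J_n^{2/3}).
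\]
By~\eqref{eq:Jlower}, $s_n=N_n/J_n\ge(1-o(1))H_n^{-2}$. This contradicts the choice of $n$.
\end{proof}

\section{Conclusion}
Under Assumptions~\ref{ass:noise} and~\ref{ass:plant}, the stability theorem for the unmodified STR with unknown gain does not extend to causal references. A vanishing reference produces bursts at the largest possible exponential rate, and $(d-1)\sigma^2$ is the only finite limit of $E_n/\log n$ at which instability can occur. Under Gaussian noise, one step of delay in the reference restores stability and optimal tracking. We have not determined whether one step suffices for other noise laws, or whether delayed references always give consistent estimates.

\appendix
\section{Probability Estimates}
\begin{lemma}\label{lem:martingale}
Let $1<\alpha\le2$, and let $\zeta_{t+1}$ be martingale differences with $\E[|\zeta_{t+1}|^\alpha\mid\F_t]\le K_0$ for a constant $K_0$. Let $c_t$ be adapted, and put $\Gamma_n=e+\sum_{t<n}|c_t|^\alpha$. Then
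\[
 \Bigl|\sum_{t<n}c_t\zeta_{t+1}\Bigr|\le Z\,\Gamma_n^{1/\alpha}\log\Gamma_n\qquad\text{for all }n,
\]
where $\E Z^\alpha$ is bounded in terms of $\alpha$ and $K_0$ alone.
\end{lemma}
\begin{proof}
Let $Y_n=\sum_{t<n}c_t\zeta_{t+1}/(\Gamma_{t+1}^{1/\alpha}\log\Gamma_{t+1})$, which is a martingale. Since $\alpha\le2$, the Burkholder and Doob inequalities~\cite[Chapter~2]{HH80} give
\[
 \E\sup_n|Y_n|^\alpha\le C_\alpha\sum_t\E|\Delta Y_t|^\alpha\le C_\alpha K_0\int_e^\infty\frac{dx}{x(\log x)^\alpha}<\infty.
\]
Summation by parts proves the claim with $Z=2\sup_n|Y_n|$.
\end{proof}

\begin{lemma}\label{lem:noise}
We have $\E\norm{S_n^w}^2=O(n)$. There is a matrix $\Omega>0$ such that, for $\gamma>2/\nu$, almost surely,
\[
 \frac1n\sum_{t<n}z_tz_t^T\to\Omega,\qquad S_n^w=O(\sqrt{nH_n}),\qquad
 (1+\norm{z_n})(1+|w_{n+1}|)=O(n^{\gamma/2}).
\]
\end{lemma}
\begin{proof}
The mean square bound follows from orthogonality. By independence, $(1+\norm{z_n})(1+|w_{n+1}|)$ has bounded $\nu$th moment. Markov's inequality and the Borel--Cantelli lemma give the last bound.

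Extend the noise to a two-sided i.i.d.\ sequence. Then $z_n$ differs from the stationary ergodic process $\sum_{j\ge0}C_jw_{n-j}$ by an exponentially decaying term. The ergodic theorem gives the limit, with $\Omega=\sigma^2\sum_jC_jC_j^T$. The law of the iterated logarithm for stationary ergodic square integrable martingale differences~\cite{Stout70} gives the bound on $S_n^w$.

It remains to show that $\Omega>0$. For $v\in\R^{d-1}$, the transfer function from $w_n$ to $v^Tz_n$ is $X+Y(A-1)/B$. Here $X$ and $Y$ are polynomials with $\deg X\le p-1$ and $\deg Y\le q-2$, whose coefficients are the entries of $v$. If $v^T\Omega v=0$, then $XB+Y(A-1)=0$. If $b_q\ne0$, coprimeness gives $B\mid Y$, so $Y=0$ and then $X=0$. If $a_p\ne0$, it gives $(A-1)\mid X$, so $X=0$ and then $Y=0$. Thus $v=0$.
\end{proof}

\begin{lemma}\label{lem:log}
The function $\Phi(\alpha)\triangleq\E\log|\alpha+w_1|$ is continuous and bounded below on $\R$, and the variance of $\log|\alpha+w_1|$ is bounded uniformly in $\alpha$. Moreover,
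\[
 0<\chi=\sup_{\alpha\ne0}\{\log|\alpha|-\Phi(\alpha)\}<\infty.
\]
\end{lemma}
\begin{proof}
We have
\[
 \bigl|\log|\alpha+w_1|-\log(1+|\alpha|)\bigr|\le\log2+\log(1+|w_1|)+\log^-|\alpha+w_1|.
\]
Since the density is bounded, the second moment of the right side is bounded uniformly in $\alpha$. This gives the variance bound and $\Phi(\alpha)\ge\log(1+|\alpha|)-C$. It also gives continuity, by uniform integrability.

For all real $x$, $\log|1+x|\le x-x^2/4+C|x|^\nu$. Hence $\E\log|1+\beta w_1|\le-\beta^2\sigma^2/4+O(|\beta|^\nu)<0$ for small $\beta\ne0$, and so $\chi>0$. The substitution $\alpha=1/\beta$ gives the stated formula, and the lower bound on $\Phi$ shows that it is finite.
\end{proof}

\end{document}
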